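\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Sample Complexity for Learning\\ Highly Overcomplete Mixtures from Two Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiview mixtures with $k$ incoherent components in dimension $d$ and additive noise of unknown distribution. Anandkumar, Ge and Janzamin learn this model from three views, a few labels and $n$ unlabeled samples when $k=o(d^{3/2})$. At unit noise variance their error is $\tilde O(k\sqrt{d/n}+\sqrt k/d)$. We give a polynomial-time algorithm that uses two views, allows $k$ to be any polynomial in $d$, and has error $O(k\sqrt{d/n})$. There is no bias term and no logarithmic factor, and the noise needs only a bounded covariance. We prove that this rate is optimal up to a constant, even for Gaussian noise and any fixed number of views. The analysis extends to $k=\exp(d^{1/16})$ random components. In this range the optimal sample size for error $\epsilon$ is of order $\ell^{\Theta(\ell)}k^2d/\epsilon^2$, where $\ell=1+\log k/\log d$. Without labels, we learn any polynomial number of random components at the same rate in polynomial time. For Gaussian noise of unknown covariance, this takes $\tilde O(k^3d)$ additional samples.
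\end{abstract}

\section{Introduction}

A latent variable model is overcomplete when it has more hidden components than observed dimensions. A basic example is the multiview mixture. A hidden state selects one of $k$ mean vectors in each of several views, and each view is observed with its own independent noise. When the noise in one coordinate is as large as an entire mean vector, individual samples cannot be assigned to their components. The means must then be read from aggregate statistics.

The usual statistic is the cross moment of three views, a tensor of rank $k$. \citet{AGJ14} showed that tensor power iteration, started from a few labeled samples, approximately recovers incoherent means when $k=o(d^{3/2})$. Some restriction of this kind is inherent in that statistic. The tensor has $d^3$ entries, so it cannot determine more than $O(d^2)$ generic components.

We show that the model has no such restriction. We replace the third moment by a finite difference of exponentially tilted means. Two views then suffice for any polynomial number of components, and the sample complexity is optimal.

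\subsection{Summary of results}

The means have unit norm, and $\zeta^2$ bounds the noise variance in every direction. Our main result, Theorem~\ref{thm:semi}, improves the semi-supervised guarantee of \citet[Theorem~4]{AGJ14}. The table compares the two for random means in the high noise regime $\zeta=\Theta(1)$.

\begin{center}
\begin{tabular}{l|c|c}
 & \citet{AGJ14} & Theorem~\ref{thm:semi}\\ \hline
views & $3$ & $2$\\
components & $k=o(d^{3/2})$ & any $k\le d^{O(1)}$\\
noise & sub-Gaussian, restricted isometry & bounded covariance\\
labels per component & $\tilde O(d)$ & $O(d)$\\
error & $\tilde O(k\sqrt{d/n})+\tilde O(\sqrt k/d)$ & $O(k\sqrt{d/n})$
\end{tabular}
\end{center}

The means need not be random: it is enough that their pairwise inner products are at most $(\log k)^{-7}$ in absolute value. This allows superpolynomially many components, at the price of an explicit extra factor in the sample size. Theorem~\ref{thm:lower} shows that the rate in the table is optimal, and that an extra factor of the same form is necessary. In the low noise regime $\zeta^2=\Theta(1/d)$, with sub-Gaussian noise, we obtain error $O(\sqrt{k\log k/n})$, again without bias and for every polynomial $k$.

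Theorem~\ref{thm:unsup} removes the labels. In the high noise regime it extends \citet[Theorem~5]{AGJ14} from $k=\Theta(d)$ to every polynomial $k$. The initialization takes $\tilde O(k^3d)$ samples if the sub-Gaussian noise satisfies a Poincar\'e inequality, and $\tilde O(k^4d^2)$ samples otherwise.

The results have limits. The constants are large and we have not optimized them. The upper and lower bounds differ by a power of $k$ in the transition window $\zeta^2=\Theta(1/\log k)$. We do not prove that the cost of the unsupervised initialization is optimal, and we do not treat ICA or sparse coding.

\paragraph{Overview of techniques:}
Weight each sample $(x,y)$ by $e^{t\ip{v,y}}$ and take the weighted mean of $x$. Both noise distributions cancel from this quantity. Suppose $v$ is close to the $j$th mean of the second view. As a function of $t$, component $j$ then contributes about $e^t/k$ times its first-view mean. The other components contribute much more in total, but their contribution is analytic and bounded on a large disc. A finite difference of high order in $t$ therefore suppresses it. We subtract the remaining bias using the current parameter estimates. To show that this correction contracts, we bound the bias for complex parameters and apply the Schwarz lemma. Each step estimates only means of $O(d)$-dimensional vectors, so the sample size is linear in $d$ whatever the order of the difference.

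\subsection{Related work}

\paragraph{Overcomplete tensor decomposition:}
The closest work is \citet{AGJ14}, whose bound for $p$th moments is $k=o(d^{p/2})$. For $k=o(d^{3/2})$, the same authors later removed the bias \citep{AGJ15} and weakened the initialization \citep{AGJ17}. The latter result needs a weaker start than Theorem~\ref{thm:semi}. Random third-order tensors can be decomposed in polynomial time up to rank nearly $d^{3/2}$ \citep{MSS16}. Beyond that rank, low-degree methods fail \citep{Wein23}, and \citet{JMX26} trade running time for rank. Kernel methods \citep{Song14} use three views and allow $k>d$, with a sample size that depends on the conditioning of the embedded components.

\paragraph{Gaussian mixtures:}
Higher moments learn polynomially many smoothed Gaussian components from a large polynomial number of samples \citep{ABGRV14,BCMV14}. At separation $\Omega(\sqrt{\log k})$, local refinement succeeds \citep{RV17} and needs only $\tilde O(kd/\epsilon^2)$ samples \citep{KC20}. Our high noise regime has constant separation. For $k=d^{s/2}$ random centers, \citet{CV26} identify $k^2d^{\lceil s\rceil/2}$ as the low-degree sample complexity of clustering at subpolynomial separation, when $s>2$ is not an integer.

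\paragraph{Unknown noise:}
Cancelling noise through a ratio of transforms goes back to \citet{Kot67}, and \citet{LV98} used it for estimation. \citet{GZ16} isolate the shared part of two views through cross cumulants, and \citet{GLL22} prove general identifiability results for noise with two independent blocks. What is new here is the isolation of one component among very many, the bias correction, and the resulting optimal dependence on $k$ and $d$. Other borrowed ideas are credited where they are used.

\subsection{Notations and tensor preliminaries}

The form $\ip{u,v}=\sum_iu_iv_i$ is bilinear, also on complex vectors. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\gamma,\zeta_0,p,\ell_0$ introduced below. We always assume that $k$ exceeds such a constant, and that $d$ does too when the means are random. ``With high probability'' means with probability $1-o(1)$ as $d\to\infty$. Running times count arithmetic operations.

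Let $\Sym$ denote symmetrization of a tensor, and $\tr$ the contraction of two modes. Let $\Pi_s$ be the orthogonal projection of $(\R^d)^{\otimes s}$ onto the symmetric traceless tensors. For fixed $s$, its range is an irreducible representation of the orthogonal group, of dimension at least $cd^s$. Such a tensor is symmetric and traceless in every subset of its modes. Hence
\begin{equation}\label{eq:nest}
\Pi_s=\Pi_s(\Pi_{s_1}\otimes\dots\otimes\Pi_{s_l})\quad\text{whenever } s_1+\dots+s_l=s.
\end{equation}

\section{Tilted Moments for Learning Latent Variable Models}\label{sec:model}

\subsection{Multiview linear mixtures model}

We observe
\[
x=a_h+\xi,\qquad y=b_h+\eta,\qquad \Pr[h=j]=w_j\quad(j\in[k]),
\]
where $h,\xi,\eta$ are independent and $\xi,\eta\in\R^d$ have mean zero. These are two of the three views of model $\mathcal S$ in \citet{AGJ14}. Any further view is learned by pairing it with $y$. Write $A=[a_1\cdots a_k]$, $B=[b_1\cdots b_k]$ and $\theta=(w,A,B)$. Fix constants $\gamma,\zeta_0\ge1$ and let $0<\zeta\le\zeta_0$. We assume the following.
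\begin{itemize}
\item[(A1)] The weights satisfy $1/(\gamma k)\le w_j\le\gamma/k$.
\item[(A2)] The means are unit vectors, and $|\ip{a_i,a_j}|,|\ip{b_i,b_j}|\le\mu\le(\log k)^{-7}$ for $i\ne j$.
\item[(A3)] One of two cases holds. In the \emph{finite variance case}, $\xi$ and $\eta$ have covariance at most $\zeta^2I$. In the \emph{sub-Gaussian case}, $\E e^{\ip{z,\xi}}$ and $\E e^{\ip{z,\eta}}$ are at most $e^{\zeta^2\|z\|^2/2}$ for all $z\in\R^d$.
\end{itemize}
The learner knows $k$ and these bounds, but not the noise distributions. Independent uniform unit vectors have coherence $\mu\le C\sqrt{\log k/d}$ with probability at least $1-1/k$. So (A2) holds for them when $k\le\exp(d^{1/16})$.

Consider any tuple $\theta'=(w',A',B')$, possibly complex, with $\sum_iw_i'=1$. Put $\bar a'=A'w'$ and $\bar b'=B'w'$, and define
\begin{align}
\err(\theta')&=\max_j\max\bigl\{|w_j'-w_j|/w_j,\ \|a_j'-a_j\|,\ \|b_j'-b_j\|\bigr\},\notag\\
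\Phi_{\theta'}(t,v)&=\frac{\sum_iw_i'(a_i'-\bar a')e^{t\ip{v,b_i'}}}{\sum_iw_i'e^{t\ip{v,b_i'-\bar b'}}}.\label{eq:Phi}
\end{align}
At the true parameters this function is observable:
\begin{equation}\label{eq:obs}
\Phi_\theta(t,v)=e^{t\E\ip{v,y}}\left(\frac{\E[xe^{t\ip{v,y}}]}{\E[e^{t\ip{v,y}}]}-\E x\right),
\end{equation}
whenever the expectations exist and the denominator is nonzero. Indeed, $\xi$ is centered and independent of $y$, and the factor $\E e^{t\ip{v,\eta}}$ cancels in the ratio.

\subsection{Differences of tilted means}

Set
\[
\rho=\max\{\sqrt\mu,\ k^{-1/16}\},\qquad q=\left\lceil\frac{4\log k}{\log(1/\rho)}\right\rceil .
\]
Thus $q=O(1+\log k/\log(1/\mu))$, which is a constant for polynomially many random means. The largest tilt $T$, the step $\tau$ and the sample size factor $\Lambda$ depend on the noise:
\begin{center}
\begin{tabular}{l|c|c|c}
noise & $T$ & $\tau$ & $\Lambda$\\ \hline
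finite variance & $(1+\zeta_0^2)^{-1/2}$ & $\mathrm iT/q$ & $k^2$\\
sub-Gaussian, $\zeta^2\ge1/\log k$ & $1/(2\zeta^2)$ & $T/q$ & $k^2e^{-1/(2\zeta^2)}$\\
sub-Gaussian, $\zeta^2<1/\log k$ & $\frac12\log k$ & $T/q$ & $k\,e^{(\zeta\log k)^2/2}$
\end{tabular}
\end{center}
Let $R=q+T$. For large $k$ we have $\rho\le(\log k)^{-7/2}$, and therefore
\begin{equation}\label{eq:par}
T\ge c,\qquad R\le\tfrac34\log k,\qquad e^R\le k\rho^4,\qquad R^3\rho\le(\log k)^{-1/2},\qquad\rho^{q/2}\le k^{-2}.
\end{equation}
Define a normalized $q$th difference, and its value on the function $t\mapsto e^{\beta t}$, by
\[
\D f=\frac1{(e^\tau-1)^q}\sum_{l=0}^q(-1)^{q-l}\binom qlf(l\tau),\qquad
\kappa(\beta)=\left(\frac{e^{\tau\beta}-1}{e^\tau-1}\right)^q .
\]
Our statistic, and its deviation from the contribution of component $j$, are
\[
F_{\theta'}(v)=\D\,\Phi_{\theta'}(\cdot,v),\qquad
G_j(\theta',v)=F_{\theta'}(v)-w_j'\,\kappa(\ip{v,b_j'})\,(a_j'-\bar a').
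\]

\subsection{Spherical Gaussian mixtures}\label{sec:gauss}

Suppose we observe only $z=a_h+\zeta g$, where $g$ is standard Gaussian and $\zeta$ is known. A standard device produces two views. Draw an independent copy $g'$ of $g$, and set $x=z+\zeta g'$ and $y=z-\zeta g'$. The two noise vectors are independent, with covariance $2\zeta^2I$. Our upper bounds all allow $A=B$, so they cover this model.

\section{Localization and Concentration Bounds}

\subsection{Tilted means}

The first lemma is deterministic. It says that near $\pm b_j$ the statistic sees essentially only component $j$.

\begin{lemma}[Localization]\label{lem:loc}
Let $\theta'$ be a possibly complex tuple with $\err(\theta')\le\rho$. Let $v\in\R^d$ be a unit vector within distance $\alpha\le1/4$ of $b_j$ or $-b_j$. For all complex $|t|\le R$, the denominator in \eqref{eq:Phi} is within $1/2$ of $1$, and $\|\Phi_{\theta'}(t,v)\|\le CR\rho^2$. Moreover,
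\[
\|G_j(\theta',v)\|\le CR^3(\rho^2+\alpha^2)/k .
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Fix a unit vector $v$ within distance $1/4$ of some $\pm b_j$, and let $0<\upsilon\le1$ and $0<\delta\le1/2$. Given
\[
n\ge(Cq)^{2q}\,\Lambda\,\frac{\zeta^2d+\log(1/\delta)}{\upsilon^2}
\]
unlabeled samples, one can compute vectors $\hat F(v)$ and $\hat x$ in polynomial time such that, with probability at least $1-\delta$,
\[
\|\hat F(v)-F_\theta(v)\|\le\upsilon/k,\qquad\|\hat x-\E x\|\le\upsilon .
\]
\end{lemma}

\paragraph{Proof ideas:}
By incoherence, only $O(1+\alpha^2/\rho^2)$ means have inner product larger than $3\rho$ with $v$. The remaining means define a function that is bounded on a disc of radius $c/\rho$. Its $q$th difference is at most $(Cq\rho)^q$, which is far below $1/k$. For Lemma~\ref{lem:conc} we estimate the four expectations in \eqref{eq:obs} at $q+1$ values of $t$. The proofs are in Appendix~\ref{app:tilt}.

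\subsection{Cross cumulants}\label{sec:cum}

The unsupervised initialization uses one more statistic. Suppose $k\ge d$, and let $r\ge2$ be the smallest integer with $d^r\ge k\log^3d$. Let $A_s$ and $B_s$ have columns $\Pi_sa_j^{\otimes s}$ and $\Pi_sb_j^{\otimes s}$, and let $W=\diag(w)$. From $2r$ independent samples, and with $\omega=e^{\pi\mathrm i/r}$, form
\[
\tilde x=\sum_{l=1}^{2r}\omega^lx^{(l)},\qquad\tilde y=\sum_{l=1}^{2r}\omega^ly^{(l)},\qquad
Z=\frac1{2r}\,\Pi_r\,\tilde y^{\otimes r}(\tilde x^{\otimes r})^\top\,\Pi_r .
\]
This is the unbiased cumulant estimator of \citet{Good75}, projected on both sides. Let $\hat K$ be the real part of the average of $Z$ over disjoint groups of samples.

\begin{lemma}[Cumulant matrix]\label{lem:cum}
Under the conditions of Theorem~\ref{thm:unsup}, with high probability,
\[
\|\hat K-B_r(W-ww^\top)A_r^\top\|=o(1/k).
\]
\end{lemma}

The proof is in Appendix~\ref{app:cum}.

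\section{Learning Algorithm}

\subsection{Corrected updates}

Let $\epsilon_0=c_0R^{-3}$, where $c_0$ is a small constant. By \eqref{eq:par}, $\rho/\epsilon_0\to0$ as $k\to\infty$. Given an estimate $\hat\theta$, an \emph{update at level $\alpha$} takes a fresh batch of samples, applies Lemma~\ref{lem:conc} with $\upsilon=c_0\alpha$, and computes
\begin{equation}\label{eq:update}
u_j=\operatorname{Re}\Bigl[\hat F(\hat b_j)+\hat w_j\hat x-\mathbf 1_{\{\alpha\le\rho\}}\,G_j(\hat\theta,\hat b_j)\Bigr],\qquad
\hat a_j^+=\frac{u_j}{\|u_j\|},\qquad\hat w_j^+=\frac{\|u_j\|}{\sum_i\|u_i\|}.
\end{equation}
The vectors $\hat b_j^+$ are computed from $\hat\theta$ in the same way, with the views exchanged. The correction $G_j(\hat\theta,\hat b_j)$ is an explicit function of the current estimate. It is switched on once that estimate is accurate enough to be incoherent itself.

\paragraph{Algorithm 1 (Refinement by tilted means).}
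The input consists of unit vectors $\hat b_1,\dots,\hat b_k$ and a target error $\epsilon\le\epsilon_0$. Let $N=\lceil\log_2(\epsilon_0/\epsilon)\rceil$.
\begin{enumerate}
\item In round $0$, set $\hat w_j=1/k$. Compute $\hat A$ and a new $\hat w$ from \eqref{eq:update} at level $\epsilon_0$, and keep $\hat B$.
\item In round $s=1,\dots,N$, update $\hat\theta=(\hat w,\hat A,\hat B)$ at level $2^{1-s}\epsilon_0$.
\item Return $\hat\theta$.
\end{enumerate}

\subsection{Initialization without labels}

For a matrix $X$ with $d^{r+1}$ rows and for $v\in\R^d$, write $X(v)=(I_{d^r}\otimes v^\top)X$. The next procedure uses a small constant $\epsilon_1$ and a large constant $L$. Step~2 follows the lifting idea of \citet{HSS19}. Steps~3 and~4 follow the idea of contracting with a Gaussian vector under a spectral constraint \citep{MSS16,SS17}.

\paragraph{Procedure 2 (Initialization from cross cumulants).}
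\begin{enumerate}
\item Let $P$ project onto the top $k-1$ left singular vectors of $\hat K$.
\item Let $Q$ project onto the top $k$ eigenvectors of $\Pi_{r+1}(P\otimes I_d)\Pi_{r+1}$.
\item Minimize $\|X-Q\|$, to accuracy $1/d$, subject to $\|\sum_{l\le d}X(e_l)X(e_l)^\top\|\le2$. This is a semidefinite program.
\item Repeat the following $\lceil d^{L^2+1}\rceil$ times. Draw $g\sim\mathcal N(0,I_d)$. Reshape the top left singular vector of $X(g)$ into a $d\times d^{r-1}$ matrix, and let $v$ be the top left singular vector of that matrix. Accept $v$ if $\|X(v)\|\ge1-\epsilon_1^2/4$.
\item Keep a maximal set of accepted vectors whose pairwise inner products are at most $1/2$ in absolute value.
\item For each kept $v$, estimate $F_\theta(v)$ and $F_\theta(-v)$ from fresh samples, with $\upsilon=\epsilon_1$. Return whichever of $v,-v$ has the estimate of larger norm.
\end{enumerate}

\section{Learning Multiview Linear Mixtures}

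\subsection{Semi-supervised learning}

Let $0<\delta\le1/2$ and $d_*=\zeta^2d+\log(k/\delta)$.

\paragraph{Settings of Algorithm 1 in Theorem~\ref{thm:semi}:}
\begin{itemize}
\item Initialization: $\hat b_j$ is the normalized mean estimate of Fact~\ref{fact:mean}, computed from the samples of $y$ with label $j$.
\item Target error: $0<\epsilon\le\epsilon_0=c_0R^{-3}$.
\end{itemize}

\paragraph{Conditions for Theorem~\ref{thm:semi}:}
\begin{itemize}
\item The model satisfies (A1)--(A3). No other relation between $k$ and $d$ is assumed.
\item Each component has $m\ge Cd_*/\epsilon_0^2$ labeled samples.
\item The number of unlabeled samples satisfies $n\ge(Cq)^{2q}\,\Lambda\,d_*/\epsilon^2$.
\end{itemize}

\begin{theorem}[Semi-supervised learning from two views]\label{thm:semi}
Under these settings and conditions, Algorithm~1 runs in time polynomial in the size of its data. With probability at least $1-\delta$, its output satisfies
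\[
\|\hat a_j-a_j\|\le\epsilon,\qquad\|\hat b_j-b_j\|\le\epsilon,\qquad|\hat w_j-w_j|\le\epsilon w_j\qquad\text{for all }j\in[k].
\]
\end{theorem}

The proof is in Appendix~\ref{app:semi}.

\begin{remark}[High and low noise]
Suppose $k\le d^{O(1)}$, $\mu\le d^{-\Omega(1)}$ and $\delta=1/k$, so that $q=O(1)$. If $\zeta=\Theta(1)$, then $\epsilon_0$ is of constant order, and the requirements are $m=O(d)$ and $n=O(k^2d/\epsilon^2)$. If the noise is sub-Gaussian with $\zeta=O(1/\log k)$, then $n=O(k(\zeta^2d+\log k)/\epsilon^2)$ suffices for $\epsilon\le c/\log^3k$. At $\zeta^2=\Theta(1/d)$ this is $O(k\log k/\epsilon^2)$, with $O(\log^7k)$ labels per component.
\end{remark}

\subsection{Minimax sample complexity}

The lower bound holds for random means and known Gaussian noise. It thus applies to the same instances as the upper bounds.

\paragraph{Conditions for Theorem~\ref{thm:lower}:}
\begin{itemize}
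\item There are $p\ge1$ views, with $p$ fixed. All $pk$ means are independent uniform unit vectors, the weights are $1/k$, and the noise is $\mathcal N(0,\zeta^2I)$ in each view.
\item We have $\epsilon\le c$, and each component has $m\le c\zeta^2d/\epsilon^2$ labeled samples.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
Under these conditions, suppose an estimator using $n$ unlabeled samples achieves $\max_j\|\hat a_j-a_j\|\le\epsilon$ with probability at least $1/2$. Then for every integer $\nu\ge0$ with $(pd)^\nu\le\sqrt k$,
\[
n\ge\frac{c\,\zeta^2d}{\epsilon^2}\,\max\Bigl\{k,\ \ k^2e^{-C/\zeta^2}(c\zeta^2)^\nu\,\nu!\Bigr\}.
\]
\end{theorem}

\begin{corollary}[Optimal sample size at high noise]\label{cor}
In the model of Theorem~\ref{thm:lower}, let $1/\zeta_0\le\zeta\le\zeta_0$ and $d\le k\le\exp(d^{1/16})$. Put $\ell=1+\log k/\log d$, and suppose $C\ell^6d\le m\le cd/\epsilon^2$. The least number $n^*$ of unlabeled samples that allows error $\epsilon$ with probability $1/2$ satisfies
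\[
c\,\ell^{c\ell}\,\frac{k^2d}{\epsilon^2}\ \le\ n^*\ \le\ \ell^{C\ell}\,\frac{k^2d}{\epsilon^2}.
\]
The upper bound is attained in time polynomial in $k$ and $1/\epsilon$. In particular, $n^*=\Theta(k^2d/\epsilon^2)$ whenever $k\le d^{O(1)}$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}.

\begin{remark}[Other noise levels]
For polynomially many random means and sub-Gaussian noise, Theorems~\ref{thm:semi} and~\ref{thm:lower} also match up to a constant when $\log k/d\le\zeta^2\le1/\log^2k$. For $\zeta^2\ge1/d$, they match up to a factor $k^{o(1)}$ whenever $\zeta^2\log k$ tends to $0$ or to $\infty$.
\end{remark}

\subsection{Unsupervised learning}

\paragraph{Settings of Algorithm 1 in Theorem~\ref{thm:unsup}:}
\begin{itemize}
\item Use the sub-Gaussian parameters, with $\zeta=\zeta_0$ and $\mu=C\sqrt{\log k/d}$.
\item Initialize with Procedure~2, computing $\hat K$ from $n_0=\lceil k^2V\log^3d\rceil$ samples, where $V$ is defined below.
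\end{itemize}

\paragraph{Conditions for Theorem~\ref{thm:unsup}:}
\begin{itemize}
\item We have $d\le k\le d^{\ell_0}$ for an arbitrary fixed $\ell_0$, and (A1) holds.
\item Each of $A$ and $B$ has independent uniform unit columns. The two matrices may depend on each other.
\item The noise is sub-Gaussian with parameter $\zeta_0$. If both noise laws satisfy the Poincar\'e inequality $\operatorname{Var}f\le\zeta_0^2\,\E\|\nabla f\|^2$, set $V=d^r$. Otherwise set $V=d^{2r}$. Here $r$ is as in Section~\ref{sec:cum}, so $d^r\le kd\log^3d$.
\item We have $\epsilon\le c$ and $n\ge n_0+Ck^2d/\epsilon^2$.
\end{itemize}

\begin{theorem}[Unsupervised learning from two views]\label{thm:unsup}
Under these settings and conditions, the algorithm uses no labels and runs in polynomial time. With high probability its output satisfies $\err(\hat\theta)\le\epsilon$, up to a permutation of the components.
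\end{theorem}

The proof is in Appendix~\ref{app:unsup}.

\begin{remark}[Cost of the initialization]
Gaussian noise with any covariance at most $\zeta_0^2I$ satisfies the Poincar\'e condition. For $k=d^{s/2}$ with $s>2$ not an integer, we then have $n_0=\tilde O(k^2d^{\lceil s/2\rceil})$. Up to logarithms, this equals the threshold of \citet{CV26} when $\lceil s\rceil$ is even, and exceeds it by $\sqrt d$ when $\lceil s\rceil$ is odd. Their threshold concerns clustering, so it serves only as a benchmark for our task.
\end{remark}

\appendix

\section{Recap of Known Bounds}

\begin{fact}[\citealp{Hop20}]\label{fact:mean}
Given $n\ge C\log(1/\delta)$ independent samples of a random vector with covariance $\Sigma$, a polynomial-time algorithm estimates its mean with error at most $C\sqrt{(\tr\Sigma+\|\Sigma\|\log(1/\delta))/n}$, with probability at least $1-\delta$.
\end{fact}

\begin{fact}[\citealp{Tro12,Tro16}]\label{fact:mat}
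Let $Y_i$ be finitely many independent random matrices whose dimensions are at most $D$, where $D\ge2$. Put $\sigma^2=\max\{\|\sum\E Y_iY_i^*\|,\|\sum\E Y_i^*Y_i\|\}$.
\begin{enumerate}
\item[(a)] If $Y_i\succeq0$, then $\E\|\sum Y_i\|\le2\|\sum\E Y_i\|+C\log D\cdot\E\max_i\|Y_i\|$.
\item[(b)] If $0\preceq Y_i\preceq I$, then $\|\sum Y_i\|\le C(\|\sum\E Y_i\|+\log D)$ with probability at least $1-1/D$.
\item[(c)] If $\E Y_i=0$, then $\E\|\sum Y_i\|\le C\sigma\sqrt{\log D}+C\log D\cdot(\E\max_i\|Y_i\|^2)^{1/2}$.
\item[(d)] If each $Y_i$ is a fixed matrix times a standard Gaussian, then $\E\|\sum Y_i\|\le C\sigma\sqrt{\log D}$.
\end{enumerate}
\end{fact}

We also use the Davis--Kahan--Wedin bound. If a matrix has a gap $g$ after its $i$th singular value, then a perturbation of norm $\delta$ moves the projector onto its top $i$ left singular vectors by $O(\delta/g)$.

\section{Proof of Learning Theorems}

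\subsection{Semi-supervised learning}\label{app:semi}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
By Fact~\ref{fact:mean} and a union bound, the initial vectors satisfy $\max_j\|\hat b_j-b_j\|\le\epsilon_0$ with probability at least $1-\delta/2$. Assume this, and assume for now that every use of Lemma~\ref{lem:conc} succeeds.

\emph{One update halves the error.} Suppose $\err(\hat\theta)\le\alpha\le\epsilon_0$, and write $v=\hat b_j$. The definition of $G_j$ shows that $u_j-w_ja_j$ is the real part of
\begin{align}
&\bigl(\hat F(v)-F_\theta(v)\bigr)+\hat w_j(\hat x-\bar a)+(\hat w_j-w_j)\bar a+w_j\bigl(\kappa(\ip{v,b_j})-1\bigr)(a_j-\bar a)\notag\\
&\qquad+\Bigl[G_j(\theta,v)-\mathbf 1_{\{\alpha\le\rho\}}G_j(\hat\theta,v)\Bigr].\label{eq:dec}
\end{align}
The first two terms have norm at most $Cc_0\alpha/k$, since $\bar a=\E x$. The third is at most $C\rho\alpha/k$, since $\|\bar a\|\le C\rho$ by \eqref{eq:avg} below. The fourth is at most $CR\alpha^2/k$, by Claim~\ref{cl:diff}(a) and $1-\ip{v,b_j}\le\alpha^2/2$.

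It remains to bound the bracket. If $\alpha>\rho$, Lemma~\ref{lem:loc} bounds it by $CR^3\alpha^2/k$. If $\alpha\le\rho$, keep $v$ fixed and consider
\[
g(\lambda)=G_j\bigl(\theta+\lambda(\hat\theta-\theta),\,v\bigr),\qquad\lambda\in\mathbb C,\quad|\lambda|\le\rho/\alpha .
\]
Each of these tuples has weights summing to one and error at most $\rho$. By Lemma~\ref{lem:loc}, $g$ is holomorphic near this closed disc and bounded on it by $CR^3\rho^2/k$. The Schwarz lemma gives
\[
\|g(1)-g(0)\|\le\frac\alpha\rho\cdot\frac{2CR^3\rho^2}{k}=\frac{2CR^3\rho\alpha}{k}.
\]
In both cases,
\[
\|u_j-w_ja_j\|\le C_1w_j\bigl(c_0+R^3\rho+R^3\alpha\bigr)\alpha\le3C_1c_0\,\alpha w_j,
\]
where $C_1\ge1$ does not depend on $c_0$. Choose $c_0=1/(24C_1)$, so that the right side is $\alpha w_j/8$.

If $\|u_j-w_ja_j\|\le\vartheta w_j$ for all $j$, with $\vartheta\le1/2$, then $\|\hat a_j^+-a_j\|\le2\vartheta$ and $|\hat w_j^+-w_j|\le4\vartheta w_j$. The same argument applies to the other view. Hence the updated tuple has error at most $\alpha/2$.

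\emph{Round $0$.} Here $\alpha=\epsilon_0>\rho$, so the update does not use $\hat A$. Only the bound on the third term of \eqref{eq:dec} changes, and it becomes $C\rho/k$. Thus $\vartheta\le\epsilon_0/8+C\rho\le\epsilon_0/4$, and the error after round $0$ is at most $\epsilon_0$. By induction, the final error is at most $2^{-N}\epsilon_0\le\epsilon$.

\emph{Sample size.} Each batch is independent of the current estimate, so Lemma~\ref{lem:conc} applies conditionally on the past. In round $s$, give each of the at most $2k$ estimates failure probability $2^{s-N}\delta/(8k)$. These probabilities sum to at most $\delta/2$. The level of round $s$ is at least $2^{N-s-1}\epsilon$. So the batches have total size at most
\[
\frac{(Cq)^{2q}\Lambda}{\epsilon^2}\sum_{s=0}^N4^{s-N}(d_*+N-s)\le\frac{(C'q)^{2q}\Lambda\,d_*}{\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{Lower bound}\label{app:lower}

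We compare Gaussian mixtures through their moments, as in \citet{WY20}, and reveal the low moments to the estimator. The second step is an information-theoretic form of the pigeonhole argument of \citet{RV17}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Reduction to decoding.} A maximal $3\epsilon$-separated subset of the ball of radius $6\epsilon$ in $\R^{d-1}$ has at least $2^{d-1}$ points. Lifting it to the sphere gives unit vectors $z_i$ with pairwise distances in $[3\epsilon,C\epsilon]$. Generate $a_j=U_jz_{\iota_j}$, where the $U_j$ are independent Haar orthogonal matrices and the $\iota_j$ are independent uniform indices. Then the $a_j$ are independent and uniform on the sphere.

Reveal the $U_j$ and the means of the other views. Fix values of them for which the estimator succeeds with probability at least $1/2$. A successful estimate determines $\iota=(\iota_j)_j$. By Fano's inequality, the data have mutual information at least $ckd$ with $\iota$. The samples are independent given $\iota$, and the labeled ones contribute at most $Ckm\epsilon^2/\zeta^2$. By the assumption on $m$, the unlabeled data $\mathcal X$ satisfy
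\begin{equation}\label{eq:fano}
I(\iota;\mathcal X)\ge ckd .
\end{equation}
Let $P_\iota$ be the law of one unlabeled sample. By convexity, $\KL(P_\iota\|P_{\iota'})\le C\epsilon^2/\zeta^2$ for all $\iota,\iota'$. With \eqref{eq:fano}, this gives $n\ge c\zeta^2dk/\epsilon^2$.

\emph{Comparison of moments.} Let $u_j\in\R^{pd}$ be the concatenated means of component $j$, so that $\|u_j\|^2=p$. Put $M_s(\iota)=k^{-1}\sum_ju_j^{\otimes s}$ and $\Delta_s=M_s(\iota)-M_s(\iota')$. Translate both mixtures by $-M_1(\iota')$, and let $\Delta_l^\circ$ be the moment differences after translation. The binomial formula gives $\|\Delta_l^\circ\|^2\le(4p)^l\sum_{s=1}^l\|\Delta_s\|^2$.

Let $\varphi$ be the density of $\mathcal N(0,\zeta^2I)$. After translation, Jensen's inequality gives $P_{\iota'}\ge e^{-p/(2\zeta^2)}\varphi$. Also $\int\varphi(z-u)\varphi(z-u')\varphi(z)^{-1}dz=e^{\ip{u,u'}/\zeta^2}$. Bound $\KL$ by $\chi^2$, expand this exponential, and set $\lambda=4p/\zeta^2$. This yields
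\begin{equation}\label{eq:kl}
\KL(P_\iota\|P_{\iota'})\le e^{p/(2\zeta^2)}\sum_{l\ge1}\frac{\|\Delta_l^\circ\|^2}{\zeta^{2l}\,l!}\le e^{2\lambda}\sum_{s\ge1}\frac{\lambda^s}{s!}\|\Delta_s\|^2,
\end{equation}
where we used $\sum_{l\ge s}\lambda^l/l!\le e^\lambda\lambda^s/s!$.

\emph{Revealing the low moments.} Changing $\iota_j$ moves $u_j^{\otimes s}$ by at most $C^s\epsilon$. So all values of $M_s$ lie in a ball of radius $C^s\epsilon$. By independence of the indices, also $\E\|M_s-\E M_s\|^2\le C^{2s}\epsilon^2/k$.

For $1\le s\le\nu$, partition that ball into cells of diameter at most $\epsilon(k\zeta_0^{2\nu}\nu!)^{-1/2}$. Let $\mathcal Q$ record the cells containing $M_1,\dots,M_\nu$. Since $(pd)^\nu\le\sqrt k$ and $\nu\le\log k$, the volume bound on covering numbers lets us choose the cells so that $H(\mathcal Q)\le C\sqrt k\log^3k$. This is negligible compared with $kd$.

Let $\iota'$ be a conditionally independent copy of $\iota$ given $\mathcal Q$. Then
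\[
I(\iota;\mathcal X)\le H(\mathcal Q)+I(\iota;\mathcal X\mid\mathcal Q)\le H(\mathcal Q)+n\,\E\KL(P_\iota\|P_{\iota'}).
\]
For $s\le\nu$ we have $\|\Delta_s\|^2\le\epsilon^2/(k\zeta^{2\nu}\nu!)$. For $s>\nu$ we have $\E\|\Delta_s\|^2\le4C^{2s}\epsilon^2/k$, because $\iota'$ has the same law as $\iota$. Substituting into \eqref{eq:kl} gives
\[
\E\KL(P_\iota\|P_{\iota'})\le\frac{C\epsilon^2}{k\zeta^2}\,e^{C/\zeta^2}\,\frac{(C/\zeta^2)^\nu}{\nu!}.
\]
Together with \eqref{eq:fano}, this proves the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Random means have $\mu\le Cd^{-15/32}$ with high probability, so $q,R\le C\ell$. The condition on $m$ forces $\epsilon\le\epsilon_0$. Theorem~\ref{thm:semi} now gives the upper bound, through Section~\ref{sec:gauss} if $p=1$. Since $\ell\le d$, we have $\ell^{C\ell}\le k^{2C}$, so the running time is polynomial. For the lower bound, apply Theorem~\ref{thm:lower} with the better of $\nu=0$ and $\nu=\lfloor\log k/(2\log(pd))\rfloor$.
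\end{proof}

\subsection{Unsupervised learning}\label{app:unsup}

Here and in Appendix~\ref{app:cum}, matrix error terms are measured in spectral norm. Define $J_jz=\Pi_{r+1}(b_j^{\otimes r}\otimes z)$ for $z\in\R^d$. By \eqref{eq:nest}, $J:=[J_1\cdots J_k]=\Pi_{r+1}(B_r\otimes I_d)$. Let $H$ be the $kd\times k$ isometry with columns $e_j\otimes b_j$, so that $JH=B_{r+1}$. Finally, let $\Gamma=HH^\top+\frac1{r+1}(I-HH^\top)$.

\begin{claim}[Conditioning of the lifted means]\label{cl:rand}
With high probability, $\|A_s\|^2,\|B_s\|^2\le C(k/d^s+\log d)$ for $1\le s\le r$, and
\[
A_r^\top A_r=I+o(1),\qquad B_r^\top B_r=I+o(1),\qquad J^\top J=\Gamma+o(1).
\]
\end{claim}

The claim is proved in Appendix~\ref{app:cum}.

\begin{proof}[Proof of Theorem~\ref{thm:unsup}]
Assume the conclusions of Claim~\ref{cl:rand} and Lemma~\ref{lem:cum}, and the coherence bound. Note that $q$, $R$ and $1/\epsilon_0$ are bounded by constants.

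\emph{Step 1.} For $z\perp\mathbf1$ we have $z^\top(W-ww^\top)z=\min_t\sum_jw_j(z_j-t)^2\ge\|z\|^2/(\gamma k)$. Also $\mathbf1$ lies in the kernel of $W-ww^\top$. Both $A_r$ and $B_r$ are within $o(1)$ of isometries. So Wedin's bound gives
\[
P=B_r(I-k^{-1}\mathbf1\mathbf1^\top)B_r^\top+o(1).
\]

\emph{Step 2.} Let $E$ be the projector $k^{-1}\mathbf1\mathbf1^\top\otimes I_d$. The matrix in Step~2 equals $J(I-E)J^\top+o(1)$. By Claim~\ref{cl:rand}, $J=U\Gamma^{1/2}+o(1)$ for an isometry $U$, and $\|EH\|=\|B\|/\sqrt k=o(1)$. The matrix is therefore within $o(1)$ of
\[
U\Bigl[HH^\top+\tfrac1{r+1}(I-HH^\top)(I-E)(I-HH^\top)\Bigr]U^\top .
\]
This has eigenvalue $1$ on the range of $UH$, and its other eigenvalues lie in $[0,1/3]$. Since $B_{r+1}=JH=UH+o(1)$, we conclude that $Q=B_{r+1}B_{r+1}^\top+o(1)$.

\emph{Step 3.} Let $\tilde B=(B_r\otimes I_d)H$ and $X_*=\tilde BB_{r+1}^\top$. Both $\tilde B$ and its projection $\Pi_{r+1}\tilde B=B_{r+1}$ have Gram matrix $I+o(1)$. Hence $\tilde B=B_{r+1}+o(1)$ and $X_*=Q+o(1)$. Moreover,
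\[
X_*(v)=B_r\diag(B^\top v)B_{r+1}^\top .
\]
Since $\sum_l\diag(B^\top e_l)^2=I$, we get $\|\sum_lX_*(e_l)X_*(e_l)^\top\|\le\|B_r\|^2\|B_{r+1}\|^2\le2$. So $X_*$ is feasible, and the computed solution is $X=X_*+o(1)$. Uniformly over unit vectors $v$ and indices $j$, it follows that
\begin{equation}\label{eq:X}
\|X(v)\|=\max_i|\ip{v,b_i}|+o(1),\qquad X(b_j)=b_j^{\otimes r}\bigl(b_j^{\otimes(r+1)}\bigr)^\top+o(1).
\end{equation}
The second relation uses incoherence and \eqref{eq:harm} below.

\emph{Steps 4 and 5.} By \eqref{eq:X}, every accepted vector is within $\epsilon_1$ of some $\pm b_j$. Conversely, every candidate within $\epsilon_1/2$ of some $\pm b_j$ is accepted.

Fix $j$ and write $g=g_1b_j+g'$ with $g'\perp b_j$. We have $\sum_lX(e_l)^\top X(e_l)=X^\top X$, which has norm $1+o(1)$. By the constraint in Step~3, Fact~\ref{fact:mat}(d) and Jensen's inequality, $\E\|X(g')\|\le\E\|X(g)\|\le C\sqrt{\log d}$. The variables $g_1$ and $g'$ are independent. So with probability at least $d^{-L^2}/2$, both $g_1\ge L\sqrt{\log d}$ and $\|X(g')\|\le2C\sqrt{\log d}$ hold.

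On this event, $X(g)/g_1=X(b_j)+O(1/L)$. Two applications of Wedin's bound put the candidate within $O(1/L)+o(1)$ of $\pm b_j$. This is at most $\epsilon_1/2$ if $L$ is a large enough constant. The probability that some $j$ is missed in all trials is at most $ke^{-d/2}$. By incoherence, Step~5 then keeps exactly one vector for each $j$.

\emph{Step 6.} Suppose $v$ is within $\epsilon_1$ of $\sigma b_j$, where $\sigma=\pm1$. Lemmas~\ref{lem:loc} and~\ref{lem:conc} and Claim~\ref{cl:diff}(a) give $\|\hat F(v)\|/w_j=|\kappa(\sigma)|+O(\epsilon_1)$. With high probability this holds for all $2k$ tested vectors, using $O(k^2d)$ samples. Now $\kappa(1)=1$, while $|\kappa(-1)|=e^{-T}=e^{-1/(2\zeta_0^2)}$. So every sign is chosen correctly if $\epsilon_1\le\epsilon_0$ is a small enough constant.

The returned vectors are therefore within $\epsilon_0$ of the $b_j$, up to a permutation. The proof of Theorem~\ref{thm:semi}, with $\delta=1/k$, completes the argument.
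\end{proof}

\section{Proof of Localization and Concentration Bounds}

\subsection{Tilted means}\label{app:tilt}

\begin{claim}[The difference operator]\label{cl:diff}
The following hold, where $f$ may be vector valued.
\begin{enumerate}
\item[(a)] We have $\kappa(1)=1$. For complex $|\beta|\le1$, we have $|\kappa(\beta)|\le C|\beta|^2$ and $|\kappa'(\beta)|\le CR$.
\item[(b)] $\|\D f\|\le(Cq)^qe^{-T}\max_{0\le l\le q}\|f(l\tau)\|$.
\item[(c)] If $f$ is holomorphic near the disc $|t|\le R$, then
\[
\|\D f\|\le C\sup_{|t|\le T}e^{-|t|}\|f^{(q)}(t)\|\le C\sqrt q\,\sup_{|t|\le R}e^{-|t|}\|f(t)\| .
\]
\end{enumerate}
\end{claim}

\begin{proof}
Let $\chi=(e^{|\tau|}-1)^q/|e^\tau-1|^q$. For real $\tau$ we have $\chi=1$. For imaginary $\tau$ we have $|\tau|\le1/q$. The bounds $e^{|\tau|}-1\le|\tau|e^{|\tau|}$ and $|e^\tau-1|\ge|\tau|e^{-|\tau|}$ then give $\chi\le e^2$. Below we also use $s/(1-e^{-s})\le1+s$ for $s>0$.

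(a) The power series gives $|e^{\tau\beta}-1|\le|\beta|(e^{|\tau|}-1)$. Hence $|\kappa(\beta)|\le\chi|\beta|^q$, and $|\kappa'(\beta)|\le\chi q|\tau|/(1-e^{-|\tau|})\le\chi R$.

(b) The coefficients of $\D$ have absolute sum $\chi2^qe^{-T}(1-e^{-|\tau|})^{-q}\le\chi e^{-T}(2+2q/T)^q$, and $T\ge c$.

(c) We have
\[
\D f=\frac{\tau^q}{(e^\tau-1)^q}\int_{[0,1]^q}f^{(q)}\bigl(\tau(s_1+\dots+s_q)\bigr)\,ds .
\]
Since $|\tau|^q\int_{[0,1]^q}e^{|\tau|\sum s_l}ds=(e^{|\tau|}-1)^q$, the first inequality holds with constant $\chi$. For the second, apply Cauchy's estimate on the circle of radius $q$ around $t$, and use $q!\,q^{-q}e^q\le e\sqrt q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
By Gershgorin's theorem, $\|A\|^2,\|B\|^2\le1+k\mu\le2k\rho^2$. Each column of $A'$ and $B'$ is within $\rho$ of the true column. Hence, for complex coefficients $z_i$,
\begin{equation}\label{eq:avg}
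\Bigl\|\sum_iz_ia_i'\Bigr\|,\ \Bigl\|\sum_iz_ib_i'\Bigr\|\le3\rho k\max_i|z_i| .
\end{equation}
Also $|w_i'|\le2\gamma/k$, so $\|\bar a'\|,\|\bar b'\|\le C\rho$. Write $\tilde a_i=a_i'-\bar a'$, $\beta_i=\ip{v,b_i'}$ and $\tilde\beta_i=\beta_i-\ip{v,\bar b'}$. Then $\sum_iw_i'\tilde a_i=0$ and $\sum_iw_i'\tilde\beta_i=0$.

\emph{Few components are correlated with $v$.} Let $\|v-\sigma b_j\|\le\alpha$ with $\sigma=\pm1$. Define
\[
S'=\{i\ne j:\ |\ip{v-\sigma b_j,b_i}|>\rho\},\qquad S=S'\cup\{j\}.
\]
Gershgorin's theorem, applied to the columns in $S'$, gives
\[
|S'|\rho^2\le\sum_{i\in S'}\ip{v-\sigma b_j,b_i}^2\le\alpha^2(1+|S'|\rho^2).
\]
Since $\alpha\le1/4$, the first two quantities are at most $2\alpha^2$. For $i\ne j$ we have $|\beta_i|\le|\ip{v-\sigma b_j,b_i}|+2\rho$. Together with \eqref{eq:par}, this gives
\begin{equation}\label{eq:S}
|S|\rho^2\le\rho^2+2\alpha^2\le1,\qquad\frac{|S|e^R}k\le\rho^2,\qquad\sum_{i\in S'}|\beta_i|^2\le18\alpha^2 .
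\end{equation}
Furthermore, $|\beta_i|\le3\rho$ for $i\notin S$, $|\beta_i|\le3/4$ for $i\in S'$, and $|\beta_j|\le1+\rho$.

\emph{Splitting the ratio.} Write $\Phi_{\theta'}(t,v)=(N_0+N_1)/M$ with $M=M_0+M_1$. The index $0$ denotes the sums over $i\notin S$ in \eqref{eq:Phi}, and the index $1$ the sums over $i\in S$. By centering,
\begin{align*}
N_0&=\sum_{i\notin S}w_i'(e^{t\beta_i}-1)\tilde a_i-\sum_{i\in S}w_i'\tilde a_i,\\
M_0-1&=\sum_{i\notin S}w_i'(e^{t\tilde\beta_i}-1-t\tilde\beta_i)-\sum_{i\in S}w_i'(1+t\tilde\beta_i).
\end{align*}
For $|t|\le1/\rho$, the coefficients in the first sum of $N_0$ are at most $C|t|\rho/k$. So \eqref{eq:avg} and \eqref{eq:S} give
\begin{equation}\label{eq:bulk}
\|N_0\|\le C(1+|t|)\rho^2,\qquad|M_0-1|\le C(1+|t|)^2\rho^2\qquad(|t|\le1/\rho).
\end{equation}
Since $R\rho\le1$, we also have
\begin{equation}\label{eq:heavy}
\|N_1\|,\ |M_1|\le C|S|e^{|t|}/k\le C\rho^2\qquad(|t|\le R).
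\end{equation}
Thus on $|t|\le R$ we have $|M-1|\le CR^2\rho^2\le1/2$ and $\|\Phi_{\theta'}\|\le CR\rho^2$. This proves the first two assertions. Now decompose
\[
\Phi_{\theta'}=\frac{N_0}{M_0}+N_1+\mathcal E,\qquad\mathcal E=N_1\Bigl(\frac1M-1\Bigr)-\frac{N_0M_1}{M_0M},
\]
and apply $\D$ to each term.

\emph{The term $N_0/M_0$.} By \eqref{eq:bulk}, it is holomorphic and bounded by $1$ on $|t|\le c/\rho$. By \eqref{eq:par}, $R\le c/(2\rho)$. Cauchy's estimate and the first inequality of Claim~\ref{cl:diff}(c) give
\[
\|\D(N_0/M_0)\|\le(Cq\rho)^q\le\rho^{q/2}\le k^{-2}\le\rho^2/k .
\]
Here $Cq\sqrt\rho\le1$, because $q\le\log k$ and $\sqrt\rho\le(\log k)^{-7/4}$.

\emph{The term $N_1$.} We have $\D N_1=\sum_{i\in S}w_i'\kappa(\beta_i)\tilde a_i$. The summand $i=j$ is the one subtracted in the definition of $G_j$. The others total at most $C\alpha^2/k$, by Claim~\ref{cl:diff}(a) and \eqref{eq:S}.

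\emph{The term $\mathcal E$.} By \eqref{eq:bulk} and \eqref{eq:heavy}, $\|\mathcal E(t)\|\le CR^2\rho^2|S|e^{|t|}/k$ on $|t|\le R$. Claim~\ref{cl:diff}(c) and \eqref{eq:S} give $\|\D\mathcal E\|\le CR^{5/2}(\rho^2+\alpha^2)/k$. Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $t=l\tau$ with $0\le l\le q$, and let $Y=e^{t\ip{v,y}}$. Put $\Omega=1$ in the finite variance case and $\Omega=e^{2T^2\zeta^2}$ in the sub-Gaussian case. In both cases $k^2e^{-2T}\Omega\le\Lambda$. We first show that
\[
|\E Y|\ge1/2,\qquad\E|Y|^2\le C\Omega .
\]
For imaginary $t$, we have $|Y|=1$ and $\operatorname{Re}\E Y\ge1-T^2(1+\zeta^2)/2\ge1/2$.

For real $t$, Jensen's inequality gives $\E Y\ge e^{-CR\rho}\ge1/2$. Also $\E Y^2\le\Omega\sum_iw_ie^{2t\ip{v,b_i}}$. Use the set $S$ from the previous proof, with $\theta'=\theta$, and recall that $e^{2T}\le k$. The index $j$ contributes at most $\gamma$ to this sum. The indices in $S'$ contribute at most $\gamma|S|k^{-1/4}\le\gamma$, since $|S|\le\rho^{-2}\le k^{1/8}$. The remaining indices contribute at most $e^{6R\rho}\le C$.

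View $(xY,\,Y,\,x,\,\ip{v,y})$ as a real random vector, and let $z=(z_1,z_2,z_3,z_4)$ be its mean. The variables $x$ and $Y$ are independent given $h$. So the covariance of this vector has trace at most $C\Omega(1+\zeta^2d)$ and norm at most $C\Omega$. Set
\[
\upsilon'=\frac{\upsilon e^T}{(C'q)^qk}\le\frac{\upsilon}{\sqrt k},
\]
where $C'$ is a large constant. By Fact~\ref{fact:mean} and the assumption on $n$, with probability at least $1-\delta$ we estimate $z$ to within $\upsilon'$ at all $q+1$ values of $t$.

By \eqref{eq:obs}, $\Phi_\theta(t,v)=e^{tz_4}(z_1/z_2-z_3)$. At the true point, $|z_2|\ge1/2$, $\|z_3\|\le1$ and $|tz_4|\le1$. Lemma~\ref{lem:loc} also gives $\|z_1/z_2-z_3\|\le CR\rho^2\le1/R$. Since $\upsilon'\le1/(4R)$, substituting the estimates changes $z_1/z_2-z_3$ by at most $C\upsilon'$, and $e^{tz_4}$ by at most $CR\upsilon'$. It therefore changes $\Phi_\theta(t,v)$ by at most $C\upsilon'$.

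Define $\hat F(v)$ by applying $\D$ to the estimated values. By Claim~\ref{cl:diff}(b), its error is at most $\upsilon/k$. Take $\hat x$ to be the estimate of $z_3$ at $t=0$.
\end{proof}

\subsection{Cross cumulants}\label{app:cum}

We first show that for fixed $s$ and unit vectors $z_1,\dots,z_s$,
\begin{equation}\label{eq:harm}
\|(\Sym-\Pi_s)(z_1\otimes\dots\otimes z_s)\|\le Cd^{-1/2}.
\end{equation}
For $s\ge2$, let $\mathcal T=\Sym(z_1\otimes\dots\otimes z_s)$. We can write $\mathcal T-\Pi_s\mathcal T=\Sym(I\otimes U)$ for a symmetric tensor $U$. Its squared norm equals $\ip{\tr\mathcal T,U}$, which is at most $\|U\|$. The squared norm is also an average over permutations of terms equal to $d\|U\|^2$, $\|U\|^2$ or $\|\tr U\|^2$. A fraction $\binom s2^{-1}$ of the terms are of the first kind, so it is at least $cd\|U\|^2$. Hence $\|U\|\le C/d$, and \eqref{eq:harm} follows.

\begin{proof}[Proof of Claim~\ref{cl:rand}]
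By irreducibility, $\E A_sA_s^\top$ and $\E B_sB_s^\top$ are multiples of $\Pi_s$ with trace at most $k$. Their norms are thus at most $Ck/d^s$, and Fact~\ref{fact:mat}(b) gives the first assertion. In the same way, $\|\E JJ^\top\|\le Ckd/d^{r+1}$.

Let $Y=[Y_1\cdots Y_k]$ be any of $A_r$, $B_r$ and $J$, split into its $k$ independent blocks. Then $\|Y_j\|\le1$, and $\sigma_0:=\|\E YY^\top\|\le C/\log^3d$. We have
\[
\ip{\Sym(b_i^{\otimes r}\otimes z),\,b_j^{\otimes r}\otimes z'}=\frac{\ip{b_i,b_j}^r\ip{z,z'}+r\ip{b_i,b_j}^{r-1}\ip{b_i,z'}\ip{z,b_j}}{r+1}.
\]
By this identity and \eqref{eq:harm}, the diagonal blocks of $Y^\top Y$ have the claimed form. Since $r\ge2$, they also give $\E\max_{i\ne j}\|Y_i^\top Y_j\|^2\le C\log d/d$.

For the off-diagonal part we use decoupling, as in \citet[Section~5.5]{Ver12}. That part is four times the average of its restrictions to $S\times S^c$, over all $S\subseteq[k]$. So it suffices to bound $\E\|Y_S^\top Y_{S^c}\|^2$ for a fixed $S$. Fact~\ref{fact:mat}(a), applied conditionally on $Y_S$, gives
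\[
\E\|Y_S^\top Y_{S^c}\|^2\le2\sigma_0\,\E\|Y_S\|^2+C\log d\cdot\E\max_{j\notin S}\|Y_S^\top Y_j\|^2 .
\]
The same fact gives $\E\|Y_S\|^2\le C\log d$. Apply it once more, conditionally on $Y_{S^c}$, to the block-diagonal matrices $\bigoplus_{j\notin S}Y_j^\top Y_iY_i^\top Y_j$ for $i\in S$. This bounds the expected maximum by $2\sigma_0+C\log^2d/d$. Altogether,
\[
\E\|Y_S^\top Y_{S^c}\|^2\le C\bigl(\log^{-2}d+\log^3d/d\bigr)=o(1).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
Fix $A$ and $B$ satisfying Claim~\ref{cl:rand}.

\emph{The mean of $Z$.} The $s$th cumulant of $(\tilde x,\tilde y)$ is $\sum_l\omega^{ls}$ times that of $(x,y)$. It therefore vanishes for $1\le s<2r$. So the moments of those orders vanish too, and the moment of order $2r$ is $2r$ times the corresponding cumulant of $(x,y)$. Cumulants add over independent vectors, and neither $(\xi,0)$ nor $(0,\eta)$ contributes to an entry that involves both views. Hence $\E Z=\Pi_rK\Pi_r$, where $K$ is the joint cumulant of $r$ copies of $b_h$, indexing rows, and $r$ copies of $a_h$, indexing columns.

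Expand $K$ by the moment--cumulant formula, as a sum over partitions of its $2r$ modes. Suppose the blocks of a partition contain $s_1,s_2,\dots$ row modes and $t_1,t_2,\dots$ column modes. Put $A_0=B_0=\mathbf1^\top$. By \eqref{eq:nest}, the projected term is a constant multiple of
\[
\Pi_r\Bigl(\bigotimes_iB_{s_i}WA_{t_i}^\top\Bigr)\Pi_r .
\]
Its norm is at most $C\prod_i\psi_{s_i}\prod_i\psi_{t_i}$, where $\psi_s=\max\{\|A_s\|,\|B_s\|\}/\sqrt k$. We have $\psi_0=1$, $\psi_r\le2/\sqrt k$, and $\psi_s\le C(d^{-s/2}+\sqrt{\log d/k})$. If the row modes are split among two or more blocks, then $k\ge d$ gives
\[
\prod_i\psi_{s_i}\le C\Bigl(d^{-r/2}+\frac{\log d}{\sqrt{kd}}\Bigr)=o(k^{-1/2}).
\]
The same holds for the column modes. So every partition that splits the rows or the columns contributes $o(1/k)$. The two remaining partitions contribute $B_rWA_r^\top-B_rww^\top A_r^\top$.

\emph{The fluctuations.} Given the hidden states, $\tilde x$ and $\tilde y$ are independent. By sub-Gaussianity, the conditional means of $\|\tilde x\|^{2r}$ and $\|\tilde y\|^{2r}$ are at most $Cd^r$. So $\|\E ZZ^*\|$ and $\|\E Z^*Z\|$ are at most $Cd^{2r}$.

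Under the Poincar\'e condition we can improve this, by an induction similar to that of \citet{LL22}. Let $\tilde\eta=\sum_l\omega^l\eta^{(l)}$, and let $U$ be a symmetric tensor of order $1\le s\le r$ with slices $U_1,\dots,U_d$. As above, $\ip{U,\tilde\eta^{\otimes s}}$ has mean zero. The Poincar\'e inequality for the product measure gives
\[
\E|\ip{U,\tilde\eta^{\otimes s}}|^2\le C\sum_{i\le d}\E|\ip{U_i,\tilde\eta^{\otimes(s-1)}}|^2 .
\]
By induction, the left side is at most $C\|U\|^2$. Since $\|\tilde y-\tilde\eta\|\le2r$, the binomial expansion gives the same bound for $\ip{U,\tilde y^{\otimes r}}$, conditionally on the hidden states. The same applies to $\tilde x$. So in both cases $\|\E ZZ^*\|$ and $\|\E Z^*Z\|$ are at most $CV$.

Finally, $n_0$ is polynomial in $d$, so sub-Gaussian tails give $\E\max\|Z\|^2\le Cd^{2r}$, the maximum being over all groups of samples. By Fact~\ref{fact:mat}(c),
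\[
\E\|\hat K-\E Z\|\le C\sqrt{\frac{V\log d}{n_0}}+\frac{Cd^r\log d}{n_0}\le\frac C{k\log d}.
\]
Markov's inequality completes the proof.
\end{proof}

\end{document}
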